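# Composite likelihood of bounded order nearly reproduces full likelihood model selection in analytic mixing models

Claude

*Autonomous unpublished manuscript*

## Summary

Composite likelihood criteria compare models through a composite Kullback–Leibler divergence, whereas the quality of a forecast is measured by the ordinary divergence. We prove that, for the conditional composite likelihood of order $m$, the two comparisons agree up to a relative error that decreases geometrically in $m$ and does not depend on the sample size. The candidates are finitely many stationary lattice models, analytic in a parameter ranging over a compact set and satisfying forgetting, moment and concentration conditions. They need not be identifiable, and the data may follow any distribution at finite divergence from them. A similar bound holds for the whole deviance function, with an additive term governed by the misspecification. When one of the candidates is true, the composite likelihood is sufficient in Le Cam's sense up to an error of the same order. We verify the conditions for short-memory Gaussian fields and spatial generalized linear mixed models, for hidden Markov models with positive transitions, and for weakly interacting hidden Markov fields. Analyticity cannot be replaced by infinite differentiability.

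*Some key words:* AIC; approximate sufficiency; Kullback–Leibler divergence; misspecification; singular model; spatial generalized linear mixed model; Vecchia likelihood.

## 1 Introduction

Varin & Vidoni (2003, 2005) set out to choose the best forecasting model when the likelihood cannot be computed and no candidate is assumed to be true. They replaced the likelihood by a composite likelihood (Lindsay 1988) and the Kullback–Leibler divergence by a composite divergence, and derived a first-order unbiased criterion for the new target. This leaves open whether a model that is good for the new target is good for the original one. Can a composite likelihood whose components have bounded size do the work of the full likelihood, however large the sample?

Existing answers are partial. Gao & Song (2010) prove consistency of a composite BIC. Ng & Joe (2014) compare composite and full criteria for regular nested models with independent replicates, and show that they can disagree. Under misspecification, marginal composite likelihood estimators can be inconsistent even though maximum likelihood is consistent (Ogden 2014).

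The natural candidate for a positive answer is the conditional composite likelihood of order $m$ of Azzalini (1983) and Vecchia (1988). With $n$ observations, exponential forgetting bounds its error by a multiple of $n\rho^m$, which calls for $m$ of order $\log n$. Radii of this order also appear in the Gaussian approximation theorem of Schäfer, Katzfuss & Owhadi (2021). In regular models a Taylor expansion does better (Azzalini 1983; see Ogden 2017 for general approximate likelihoods), but it needs a nonsingular information matrix. That is what fails in selection problems, as soon as a candidate has a superfluous hidden state or covariance component. The closest result we know that is uniform near such a singularity is Proposition 2 of Abraham, Gassiat & Naulet (2023). For two-state hidden Markov models close to independence, it bounds the full divergence by a constant times $n$ times the divergence between triplet laws.

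We give a positive answer for compact analytic families of stationary fields in any lattice dimension, under Assumptions A–D below. With an error $\varepsilon_m=C_0\rho^m$ that is the same for every $n$, the composite likelihood of order $m$ reproduces the comparison of models by the true divergence, the deviance function and, under correct specification, the whole statistical experiment. Neither identifiability nor a nonsingular information matrix is required. In the first two results the true distribution need not be stationary or mixing.

The proof replaces Taylor expansion by division in an ideal. The differences between the probabilities that two parameter values assign to local events generate an ideal of analytic functions. This ideal is finitely generated, and dividing by its generators turns absolute forgetting bounds into relative ones. The device resembles the use of the Bautin ideal for differential equations (Françoise & Yomdin 1997). The use of analytic geometry for singular statistical models is due to Watanabe (2009).

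Section 2 defines the objects to be compared, and Section 3 contains the main results. Section 4 verifies the assumptions for models with a hidden structure and shows that smoothness alone is not enough. Three lemmas are proved in the Appendix.

## 2 Composite likelihood of order $m$

Let $\mathcal Y$ be a Polish space with a $\sigma$-finite measure $\mu$. We observe $Y=(Y_i,\,i\in\Lambda)$, with $Y_i\in\mathcal Y$, on the cube $\Lambda=\{1,\dots,N\}^\nu$ of $n=N^\nu$ sites. Time series correspond to $\nu=1$. We use the maximum norm on $\mathbb Z^\nu$ and put $B_k=\{i:|i|\le k\}$.

The candidate models are compact subsets $\Theta_1,\dots,\Theta_J$ of an open set $U\subseteq\mathbb R^d$, and $\Theta$ is their union. Each $\theta\in U$ specifies a stationary random field on $\mathbb Z^\nu$, with expectation $E_\theta$. Its density on a finite set $S$, with respect to $\mu^S$, is $f(y_S;\theta)$, and $f_\theta$ is its density on $\Lambda$. Models of different forms are accommodated by adding idle coordinates and placing them in separate components of $U$. The full loglikelihood is $\ell(\theta)=\log f_\theta(Y)$.

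**Definition 1.** Order the sites of $\Lambda$ in any way, and let $S_{ik}$ be the set of sites that precede $i$ and lie in $i+B_k$. The *composite loglikelihood of order $m$* is
$$
\ell_m(\theta)=\sum_{i\in\Lambda}\log f(Y_i\mid Y_{S_{im}};\theta).
$$

**Example** For $m=0$ this is the independence loglikelihood, and for $m\ge N-1$ it equals $\ell$. For a time series in its natural order, $\ell_2$ is the tripletwise minus the pairwise loglikelihood of consecutive observations, apart from end terms. In a model with a latent Gaussian field, $\ell$ is the logarithm of an $n$-dimensional integral, whereas $\ell_m$ only involves integrals of dimension at most $(2m+1)^\nu$. ◇

**Definition 2.** Let $g$ be the true density of $Y$. The *full* and *composite divergences* are
$$
I(g,\theta)=E_g\log\frac{g(Y)}{f_\theta(Y)},\qquad
I_m(g,\theta)=\sum_{i\in\Lambda}E_g\log\frac{g(Y_i\mid Y_{S_{im}})}{f(Y_i\mid Y_{S_{im}};\theta)}.
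$$
The *misspecification* is $\Delta(g)=\inf_\Theta I(g,\theta)$. The *full* and *composite deviances* are
$$
W(\theta)=\max_\Theta\ell-\ell(\theta),\qquad W_m(\theta)=\max_\Theta\ell_m-\ell_m(\theta).
$$

The quantity $I_m$ is the composite Kullback–Leibler information of Varin & Vidoni for $\ell_m$. None of these quantities is divided by $n$, so the differences on which the AIC acts are of order one.

## 3 Comparison with the full likelihood

**Assumptions** There are a measurable function $w:\mathcal Y\to[1,\infty)$ and $a>0$ such that $\sup_U E_\theta e^{aw(Y_0)}<\infty$. With $w_S=\sum_{j\in S}w(y_j)$, the following conditions hold uniformly in $\theta\in U$, in $y$ and in the finite set $S$.

A. *Analyticity.* The density $f(y_S;\theta)$ is positive and infinitely differentiable in $\theta$. The probability of every event involving finitely many sites is real analytic in $\theta$.

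B. *Polynomial growth.* For each multi-index $\alpha$, including zero, and nonempty $S$,
$$|\partial^\alpha\log f(y_S;\theta)|\le C_\alpha(\operatorname{diam}S+w_S)^{C_\alpha}.$$

C. *Forgetting.* We have $|\log f(y_0;\theta)|\le Cw(y_0)$. For some $\rho_0\in(0,1)$, all $k\ge1$ and all $S\subseteq B_k\setminus\{0\}$,
$$|\log f(y_0\mid y_S;\theta)-\log f(y_0\mid y_{S\cap B_{k-1}};\theta)|\le C\rho_0^k\,w_{S\cup\{0\}}.$$

D. *Bernstein inequality.* Put $p_k=C(k+1)^C$. For $k\ge0$ and any finite family of integrable functions $u_i$, where $u_i$ depends only on the observations in $i+B_k$,
$$\log E_\theta\exp\sum_i(u_i-E_\theta u_i)\le p_k\sum_iE_\theta\big(u_i^2e^{p_k|u_i|}\big).$$

These conditions concern the candidates only, and say nothing about $g$. Assumption A does not require radii of convergence that are uniform over events.

Fix $\rho\in(\rho_0,1)$. The results of this section assert the existence of constants $C_0$ and $m_0$, depending only on the family, on $\Theta$ and on $\rho$, such that the stated bounds hold with
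$$
\varepsilon_m=C_0\rho^m\le 1/2
$$
**for all $m\ge m_0$, all $N$ and all orderings of the sites.** The letters $C$ and $c$ denote positive constants with the same dependence.

The proofs share one decomposition. Put $h_{i0}(\theta)=\log f(Y_i;\theta)$ and, for $k\ge1$,
$$
h_{ik}(\theta)=\log f(Y_i\mid Y_{S_{ik}};\theta)-\log f(Y_i\mid Y_{S_{i,k-1}};\theta).
$$
Given $\theta_*,\theta\in\Theta$, let
$$
A_k=\sum_iE_{\theta_*}\{h_{ik}(\theta_*)-h_{ik}(\theta)\},\qquad
R_k=\sum_i\{h_{ik}(\theta_*)-h_{ik}(\theta)\}-A_k .
$$
Then
$$
\ell(\theta_*)-\ell(\theta)=\sum_{k\ge0}(A_k+R_k),\qquad
e_m(\theta):=(\ell-\ell_m)(\theta_*)-(\ell-\ell_m)(\theta)=\sum_{k>m}(A_k+R_k). \tag{1}
$$

Lemmas 1–3 in the Appendix provide an integer $L$ and a continuous pseudometric $\delta\le1$ on $\Theta$ such that, with $t=n^{1/2}\delta(\theta,\theta_*)$,
$$
|A_k|\le C\rho^kt^2, \tag{2}
$$
$$
|E_gR_k|\le C\rho^k\{t^2+I(g,\theta_*)\}, \tag{3}
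$$
$$
t^2\le C\{I(g,\theta_*)+I(g,\theta)\}\quad\text{if }N\ge L. \tag{4}
$$
They also provide, for each $\eta>0$, statistics $\xi_{\theta_*}\ge0$, continuous in $\theta_*$, such that
$$
|R_k|\le\rho^k(\eta t^2+\xi_{\theta_*})\ \text{ for all }k,\theta,\qquad E_{\theta_*}\exp(c\,\xi_{\theta_*})\le C. \tag{5}
$$
The constants in (5) depend on $\eta$. We take $m_0\ge L$. If $N<L$, then $\ell_m=\ell$ and the three theorems are trivial, so in their proofs $N\ge L$.

**Theorem 1.** *Under Assumptions A–D, for every density $g$ with $\Delta(g)<\infty$ and all $\theta,\theta_*\in\Theta$,*
$$
\Big|\{I_m(g,\theta)-I_m(g,\theta_*)\}-\{I(g,\theta)-I(g,\theta_*)\}\Big|\le\varepsilon_m\{I(g,\theta)+I(g,\theta_*)\}. \tag{6}
$$
*In particular, $(1-\varepsilon_m)I(g,\theta)\le I_m(g,\theta)\le(1+\varepsilon_m)I(g,\theta)$ whenever $g$ belongs to one of the candidates.*

*Proof.* We shall repeatedly use the entropy inequality
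$$
E_gF\le I(g,\theta)+\log E_\theta e^F. \tag{7}
$$
It gives $E_gw_\Lambda<\infty$, so by Assumption C all terms in (6) are finite. The left side of (6) is $|E_ge_m(\theta)|$. By (1)–(3), this is at most $C\rho^m\{t^2+I(g,\theta_*)\}$, and (4) completes the proof of (6). For the last assertion take $g=f_{\theta_*}$. □

There is no additive remainder in (6). It is therefore informative both when the divergences are of order $n$ and when they are of order one. It connects the theoretical criterion of Varin & Vidoni with that of Akaike.

**Corollary 1.** *Under Assumptions A–D, let $\hat\theta_j(Y)\in\Theta_j$ be any estimators with finite risks $E_gI(g,\hat\theta_j)$. If $j'$ minimizes the expected composite divergence $E_gI_m(g,\hat\theta_j)$, then*
$$
E_gI(g,\hat\theta_{j'})\le\frac{1+\varepsilon_m}{1-\varepsilon_m}\,\min_jE_gI(g,\hat\theta_j).
$$

*Proof.* Apply (6) to $\hat\theta_{j'}$ and $\hat\theta_j$, take expectations and rearrange. □

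The same argument shows that a minimizer of $I_m(g,\cdot)$ minimizes the true divergence within the same factor. We turn next to the observed likelihoods.

**Theorem 2.** *Under Assumptions A–D, there is a statistic $\xi\ge0$, not depending on $m$ or $g$, such that*
$$
|W_m(\theta)-W(\theta)|\le\varepsilon_m\{W(\theta)+\xi\}\quad\text{for all }\theta\in\Theta, \tag{8}
$$
*and $E_g\xi\le C_0\{1+\Delta(g)\}$ for every density $g$.*

*Proof.* Fix $\theta_*$. By (4) with $g=f_{\theta_*}$, we have $\sum_kA_k=I(f_{\theta_*},\theta)\ge ct^2$. Fix $\eta$ in (5) small enough that (1) gives
$$
\ell(\theta_*)-\ell(\theta)\ge ct^2/2-C\xi_{\theta_*}. \tag{9}
$$
The left side is at most $W(\theta)$, so $t^2\le C\{W(\theta)+\xi_{\theta_*}\}$. By (1), (2) and (5),
$$
|e_m(\theta)|\le C\rho^m(t^2+\xi_{\theta_*})\le\varepsilon_m\{W(\theta)+\xi_{\theta_*}\}. \tag{10}
$$
Now $W_m=W-e_m-\min_\Theta(W-e_m)$. Since $\min W=0$ and $\varepsilon_m\le1$, (10) shows that the last minimum has absolute value at most $\varepsilon_m\xi_{\theta_*}$. Hence (8) holds with $\xi=2\min_{\theta_*}\xi_{\theta_*}$. Finally, (5) and (7) give $E_g\xi_{\theta_*}\le C\{1+I(g,\theta_*)\}$ for every $\theta_*$. □

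Thus, if $\Delta(g)$ stays bounded and $m\to\infty$ arbitrarily slowly with $n$, a maximizer of $\ell_m$ over $\Theta$ maximizes $\ell$ up to $o_p(1)$. The theorem also covers any penalized criterion, including one with an estimated trace penalty.

**Corollary 2.** *Under Assumptions A–D, let $a_1,\dots,a_J\ge0$ be penalties, possibly depending on the data, with maximum $\bar a$. Let $(\hat\jmath,\hat\theta)$ maximize $\ell_m(\theta)-a_j$ over $j$ and $\theta\in\Theta_j$. Then*
$$
\max_{\Theta_{\hat\jmath}}\ell-a_{\hat\jmath}\ \ge\ \max_j\Big(\max_{\Theta_j}\ell-a_j\Big)-4\varepsilon_m(\bar a+\xi).
$$
*Moreover, $E_gI(g,\hat\theta)\le C\{1+\Delta(g)+E_g\bar a\}$ for every density $g$.*

*Proof.* Put $T_j=\min_{\Theta_j}W+a_j$. By (8), its composite counterpart differs from it by at most $\varepsilon_m(T_j+\xi)$. Therefore
$$(1-\varepsilon_m)T_{\hat\jmath}\le(1+\varepsilon_m)\min_jT_j+2\varepsilon_m\xi.$$
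Since $\min_jT_j\le\bar a$, the first assertion follows.

Next, $W_m(\hat\theta)\le\bar a$, so $W(\hat\theta)\le2\bar a+\xi$. By (9), $t^2\le C(1+\bar a+\xi_{\theta_*})$ at $\theta=\hat\theta$. This also holds for $N<L$, when $t$ is bounded. By (1)–(3), $I(g,\theta)\le C\{t^2+I(g,\theta_*)\}$ for every $\theta$. Substitute $\hat\theta$, take expectations and minimize over $\theta_*$. □

The last result concerns data generated by one of the candidates. For a prior probability $\pi$ on $\Theta$, let $\pi(\cdot\mid Y)$ and $\pi_m(\cdot\mid Y)$ be the probability measures proportional to $e^{\ell}\pi$ and $e^{\ell_m}\pi$.

**Theorem 3.** *Under Assumptions A–D, the following statements hold.*

(i) *For every prior $\pi$, if $Y$ has density $\int f_\theta\,\pi(d\theta)$, then*
$$E\,\mathrm{KL}\{\pi(\cdot\mid Y)\,\|\,\pi_m(\cdot\mid Y)\}\le\varepsilon_m^2 .$$

(ii) *There is a Markov kernel, not depending on $\theta$, that generates an artificial sample from the function $W_m(\cdot)$ alone. If $Y\sim f_\theta$ for any $\theta\in\Theta$, the law of this sample is within $\varepsilon_m$ of $f_\theta$ in total variation.*

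*Proof.* Draw $\theta_*$ from $\pi$, then $Y$ from $f_{\theta_*}$, and then $\theta$ from $\pi(\cdot\mid Y)$. The pairs $(\theta,Y)$ and $(\theta_*,Y)$ have the same law. By (5), $\zeta=\xi_\theta+\xi_{\theta_*}$ therefore satisfies $Ee^{c\zeta}\le C$.

Adding (9) to the same inequality with $\theta$ and $\theta_*$ interchanged gives $t^2\le C\zeta$. By (10), $|e_m(\theta)|\le C\rho^m\zeta$. The density of $\pi_m(\cdot\mid Y)$ with respect to $\pi(\cdot\mid Y)$ is proportional to $\exp(e_m)$, so the divergence in (i) is
$$
\log\int\exp(e_m)\,d\pi(\cdot\mid Y)-\int e_m\,d\pi(\cdot\mid Y)\le\int e_m^2\exp|e_m|\,d\pi(\cdot\mid Y).
$$
Its expectation is at most $C\rho^{2m}$ if $m_0$ is large enough. This proves (i).

Consider a decision problem with finitely many actions and loss in $[0,1]$. The Bayes action for $\pi_m(\cdot\mid Y)$ depends only on $W_m$. By Pinsker's inequality, its Bayes risk exceeds the optimal one by at most $C\rho^m$. We now apply Le Cam's randomization criterion (Le Cam 1964; Torgersen 1991, Ch. 6). For dominated experiments on Polish spaces, it states that a bound $\gamma$ on this excess, valid for all such problems and all finitely supported priors, yields a kernel with total variation error at most $2\gamma$ at every parameter value. This proves (ii). □

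By (i), posterior model probabilities are reproduced on average, whatever the prior. By (ii), every selection rule based on the full data has a randomized counterpart based on the composite likelihood, whose selection probabilities differ by at most $\varepsilon_m$ at every $\theta\in\Theta$.

## 4 Models with a hidden structure

We verify the assumptions for two classes. Throughout, $U$ is shrunk to a relatively compact neighbourhood of $\Theta$. Candidates from both classes may be compared if they share $\mu$ and $w$, as they do when $\mathcal Y$ is finite.

First, let $X$ be a centred stationary Gaussian field with covariance $c_\theta(h)$ analytic in $\theta$. We assume that $|\partial^\alpha c_\theta(h)|\le C_\alpha e^{-\kappa|h|}$ for some $\kappa>0$ and all $\alpha$, and that the spectral density is bounded away from zero, uniformly on $U$. An example is a positive nugget plus a sum of Matérn covariances with variances $\sigma_j^2$, where the $\sigma_j$ may vanish and the ranges may coincide.

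Let $z_i$ be bounded, independent and identically distributed covariates, independent of $X$. Given $X$ and the covariates, the responses $V_i$ are independent, with log density $\psi_v(X_i+z_i^{\mathrm T}\beta)$ at $v$, where $\beta$ is part of $\theta$. We put $Y_i=(V_i,z_i)$ and include the covariate law in $\mu$. Suppose that $\psi_v$ is smooth and
$$
-C\le\psi_v''\le0,\qquad\psi_v\le C,\qquad\psi_v(0)\ge-Cw(v), \tag{11}
$$
where $w$ has the exponential moment required in Section 3.

**Example** (i) Binomial responses with logit or probit link satisfy (11) with $w=1$.

(ii) The spectral bound allows us to split off from $X$ a white noise of small fixed variance $\sigma^2$. Treating it as observation error covers the Gaussian field itself, with $w(v)=1+v^2$.

(iii) For Poisson responses with logarithmic link, split off the same noise and integrate it into the response probability. The resulting $\psi_v$ is concave, since convolution preserves log-concavity, and $\psi_v''\ge-\sigma^{-2}$. For $v\ge1$, restricting the integral to within $v^{-1/2}$ of $\log v$ gives (11) with $w(v)=1+\log^2(1+v)$. The exponential moment follows from $\operatorname{pr}(V_0>v)\le C\exp(-c\log^2v)$. ◇

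**Proposition 1.** *These latent Gaussian models satisfy Assumptions A–D.*

*Proof.* On a finite set $T$, let $\phi_\theta(x)$ be the Gaussian density of the linear predictors given the covariates. Its covariance $\Sigma$ has eigenvalues in $[c,C]$. The density extends holomorphically in $\theta$, locally with an integrable bound, which gives A.

Write $\psi_i=\psi_{v_i}$. For $b\in[0,1]^T$, put
$$
F(b)=\log\int\phi_\theta(x)\exp\Big\{\sum_{i\in T}b_i\psi_i(x_i)\Big\}dx,
$$
and let $E_b$ refer to the normalized integrand. If $b$ is the indicator of $S$, then $F(b)=\log f(y_S;\theta)$.

Condition (11) implies $\psi_i'(0)^2\le Cw(v_i)$. Jensen's inequality then gives $F\ge-Cw_T$, while $F\le C|T|$. Consequently $E_b\exp(c\|x\|_2^2)\le\exp(Cw_T)$, and so
$$
E_b\|x\|_2^{2j}\le C_jw_T^j\quad(j\ge1),\qquad E_b\psi_i'(x_i)^2\le Cw_T. \tag{12}
$$
Since $|\partial^\alpha\phi_\theta|\le C_\alpha(|T|+\|x\|_2^2)^{|\alpha|}\phi_\theta$, the ratios $\partial^\alpha f/f$ are bounded by powers of $w_T$. The derivatives of $\log f$ are polynomials in these ratios, and B follows.

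For C, take $T=S\cup\{0\}$. The quantity to be bounded is a mixed second difference of $F$, in $b_0$ and in the common value of the $b_j$ with $|j|=k$. It suffices to bound
$$\partial^2F/\partial b_0\partial b_j=\operatorname{cov}_b\{\psi_0(x_0),\psi_j(x_j)\}.$$
We use the representation of Helffer & Sjöstrand (1994) and the weighting argument of Combes & Thomas (1973). The negative logarithm of the integrand has Hessian $\Sigma^{-1}+D(x)$, with $D(x)$ diagonal, nonnegative and bounded. Let $x(s)$ be the associated stationary Langevin diffusion. Its Jacobian $M(s)$ with respect to the starting point solves $M'=-\{\Sigma^{-1}+D(x(s))\}M$, starting at the identity, and the covariance equals
$$
\int_0^\infty E\big[\psi_0'\{x_0(0)\}\,M_{j0}(s)\,\psi_j'\{x_j(s)\}\big]ds .
$$
Let $\Omega=\operatorname{diag}(e^{\kappa'|i|})$. Then
$$\|\Omega\Sigma\Omega^{-1}-\Sigma\|\le\sum_h|c_\theta(h)|(e^{\kappa'|h|}-1).$$
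For small fixed $\kappa'>0$, the symmetric part of $\Omega\Sigma^{-1}\Omega^{-1}$ therefore has eigenvalues at least $c$. As $D$ commutes with $\Omega$, we get $\|\Omega M(s)\Omega^{-1}\|\le e^{-cs}$, whence $|M_{j0}(s)|\le e^{-cs-\kappa'k}$. By (12), the covariance is at most $Ce^{-\kappa'k}w_T$ in absolute value. Summing over $j$ proves C.

For D we use Theorem 1 of Chen, Dafnis & Paouris (2015). If the covariance of a Gaussian vector is at most $p$ times its block diagonal part, then $E\prod F_l\le\prod(EF_l^p)^{1/p}$ for nonnegative functions $F_l$ of the separate blocks. Here this holds with a fixed $p\ge1$ for any disjoint blocks. It passes from $X$ to $Y$ by conditional independence and Jensen's inequality.

Split the sites into $(2k+1)^\nu$ classes, within each of which the cubes $i+B_k$ are disjoint. With $p'=p(2k+1)^\nu$, Hölder's inequality across classes bounds the left side of D by
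$$
\sum_i\frac1{p'}\big(\log Ee^{p'u_i}-p'Eu_i\big)\le p'\sum_iE\big(u_i^2e^{p'|u_i|}\big).\qquad\square
$$

For the second class, let $X$ be a stationary field with finitely many states, of one of two kinds:

(a) a Markov chain of order $r$ whose transition probabilities are positive and analytic in $\theta$;

(b) a nearest-neighbour Gibbs field with analytic potentials, whose pair potential is bounded by a sufficiently small constant depending on $\nu$. In this case put $r=1$.

Either $Y=X$, or the $Y_i$ are conditionally independent given $X$, with densities from an exponential family with sufficient statistic $s(y)$ and base measure $\mu$. The natural parameter depends on the state $X_i$, is analytic in $\theta$ and lies in the interior of its domain. We take $w=1$ in the first case and $w=1+\|s(y)\|$ in the second. The states need not have distinct emission laws.

**Proposition 2.** *These Markov and hidden Markov models satisfy Assumptions A–D.*

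*Proof.* In case (a), $\operatorname{pr}_\theta(X_S=x_S)$ is a sum of products of $O(1+\operatorname{diam}S)$ factors from a finite list of positive analytic functions. In case (b), the high-temperature cluster expansion (Kotecký & Preiss 1986) shows that its logarithm is holomorphic and $O(|S|)$ on a fixed complex neighbourhood of $U$. Thus $X$ satisfies A and B. Multiplying by the emission densities and summing over $x_S$ gives A and B for $Y$, and also the first part of C.

Now reweight the law of $X$ by arbitrary nonnegative, nonzero functions of the single states $X_j$, for finitely many $j\ne0$. We claim that

(∗) removing the weights outside $B_k$ changes $\log\operatorname{pr}(X_0=x)$ by at most $C\rho_0^k$.

Given the states outside $B_k$, those weights have no effect. The conditional law of $X_0$ depends on these outer states by at most $C\rho_0^k$ in total variation. In case (a) this is Doeblin's argument for blocks of length $r$ (Baum & Petrie 1966). In case (b) it is Dobrushin's comparison theorem (Georgii 1988, Ch. 8). Both bounds involve only the interactions, not the single-site weights. The conditional probabilities of $X_0$ are bounded below, so (∗) follows. Taking the emission densities as weights, or indicators if $Y=X$, proves C.

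For D, first restrict $i$ to a sublattice of spacing $4k+1+r$. Let $\mathcal G$ be generated by the states outside the cubes $i+B_{2k}$. By the Markov property, the $u_i$ are independent given $\mathcal G$. Apply (∗) with indicator weights to the sites of $i+B_k$ in turn. It shows that the conditional law of the observations in this cube has density at most $\exp\{C(2k+1)^\nu\rho_0^k\}\le C$ with respect to their marginal law. Hence, with $v_i=E(u_i\mid\mathcal G)$,
$$
E(e^{u_i}\mid\mathcal G)\le\exp\big\{v_i+CE(u_i^2e^{|u_i|})\big\},\qquad v_i^2\le CEu_i^2 .
$$
Each $v_i$ depends on $O\{(k+1)^\nu\}$ states, and each state affects boundedly many $v_i$.

Both kinds of field satisfy $\log E\exp(G-EG)\le C\sum_j\operatorname{osc}_j(G)^2$ for local functions $G$, where $\operatorname{osc}_j$ is the oscillation in the state at $j$ (Külske 2003; Paulin 2015). Applying this to $\sum v_i$ proves D on the sublattice. Hölder's inequality over its $(4k+1+r)^\nu$ translates completes the proof. □

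The usual theory of information criteria assumes only differentiability. The present results fail under that assumption, even with a single parameter.

**Example** Let $b$ be a nonzero smooth function supported in $(0,1)$, with values in $[0,1]$. For $\theta\in\Theta=[0,1]$, consider the centred Gaussian time series with variance 2 and covariance $e^{-k}b\{k(k+1)\theta-k\}$ at lag $k\ge1$. For each $\theta$, at most one such lag has nonzero covariance. The proof of Proposition 1 gives all the assumptions except analyticity. Given $m$, choose $\theta$ whose active lag $k$ exceeds $2m$. Then $\ell_m(\theta)=\ell_m(0)$ for every sample, so $I_m(f_\theta,0)=0$. However, $I(f_\theta,0)>0$ for $N>k$. Hence (6) fails for every $m$ and every $\varepsilon_m<1$. ◇

## 5 Conclusions

Under Assumptions A–D, the order of the composite likelihood needed for model selection depends on the candidates and on the desired accuracy, but not on the amount of data. At that order, the composite divergence selects a model whose true predictive risk is nearly minimal, even when the candidates are misspecified or not identifiable.

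The constants $C_0$ and $m_0$ come from a finiteness theorem and are not explicit. The results concern the conditional composite likelihood of Definition 1, and make no claim for the pairwise likelihood. They do not cover long memory, phase transitions, or structural zeros such as those in the Old Faithful models of Varin & Vidoni (2003).

## A Appendix

### Derivation of Lemmas 1–3

Assumptions A–D are in force. We write $\|G\|_{s,K}$ for the $C^s$ norm of $G$ on a compact set $K$. These seminorms make $C^\infty(U)$ a separable Fréchet space. If $K'\subset U$ is a compact neighbourhood of $K$, Sobolev's inequality gives
$$
\|G\|_{s,K}\le C\sum_{|\alpha|\le s+d}\int_{K'}|\partial^\alpha G(\theta)|\,d\theta. \tag{13}
$$

Call a measurable family $G_y$ of smooth functions *integrable* if all its seminorms are integrable in $y$. Its integral is then smooth and commutes with continuous linear functionals. By the Hahn–Banach theorem, the integral lies in every closed subspace that contains almost all the $G_y$. Assumption B, the moments of $w$ and (13) show that $f(y_S;\theta)$ is $\mu^S$-integrable in this sense. So is $f(y_S;\theta)\log\{f(y_S;\theta)/f(y_S;\theta')\}$, as a function on $U\times U$. We denote its integral by $\mathrm{KL}_S(\theta,\theta')$.

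**Lemma 1.** *There are finitely many events $\mathcal E_j$, each involving finitely many sites, an integer $s$, a compact set $K\subset U$ and a closed subspace $\mathcal L$ of $C^\infty(U)$ with the following properties. Put*
$$\delta(\theta,\theta')=\max_j|\operatorname{pr}_\theta(\mathcal E_j)-\operatorname{pr}_{\theta'}(\mathcal E_j)|.$$

(i) *For every $S$ and almost every $y_S$, we have $\log f(y_S;\cdot)\in\mathcal L$.*

(ii) *For $G\in\mathcal L$ and $\theta,\theta'\in\Theta$, we have $|G(\theta)-G(\theta')|\le C\|G\|_{s,K}\,\delta(\theta,\theta')$.*

(iii) *If $F$ is a finite linear combination of the functions $\mathrm{KL}_S$, then $|F|\le C\|F\|_{s,K\times K}\,\delta^2$ on $\Theta\times\Theta$.*

*Proof.* We use two classical theorems. The ring of germs of real analytic functions on a closed cube is Noetherian (Frisch 1967). An ideal of smooth functions on an open set is closed if it is generated by finitely many real analytic functions (Malgrange 1966, Ch. VI, §1).

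Choose finitely many closed cubes $Q\subset U\times U$, and compact subsets $K_Q$ of their interiors $Q^\circ$, such that the $K_Q$ cover $\Theta\times\Theta$. Consider the functions $\operatorname{pr}_\theta(\mathcal E)-\operatorname{pr}_{\theta'}(\mathcal E)$, where $\mathcal E$ ranges over all events involving finitely many sites. By Frisch's theorem, finitely many of them, say $\gamma_j$ with events $\mathcal E_j$, generate the same ideal as the whole collection on every $Q$.

Let $\mathcal I_Q$ and $\mathcal I_Q^2$ be the ideals of $C^\infty(Q^\circ)$ generated by the $\gamma_j$ and by the products $\gamma_j\gamma_l$, respectively. Both are closed. The map $(b_j)\mapsto\sum b_j\gamma_j$ is thus a continuous linear surjection between Fréchet spaces, and is open. In particular, the image of the set $\{\max_j\sup_{K_Q}|b_j|<1\}$ contains a neighbourhood of zero in $\mathcal I_Q$. By homogeneity, for some $s$ and some compact $K_Q'\subset Q^\circ$,
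$$
|F|\le C\|F\|_{s,K_Q'}\,\delta\quad\text{on }K_Q,\qquad F\in\mathcal I_Q .
$$
The same argument gives this bound with $\delta^2$ for $F\in\mathcal I_Q^2$. Choose a common $s$, and choose $K$ so that $K\times K$ contains all the $K_Q'$.

Let $\mathcal L$ consist of the $G$ for which $G(\theta)-G(\theta')$ belongs to every $\mathcal I_Q$. It is a closed subspace, it satisfies (ii), and it contains $\theta\mapsto\operatorname{pr}_\theta(\mathcal E)$ for every $\mathcal E$.

By separability, $\mathcal L$ is the common kernel of countably many continuous linear functionals $T$. For each of them, and every event $\mathcal E$ on $S$,
$$\int_{\mathcal E}T\{f(y_S;\cdot)\}\,d\mu^S=T\{\operatorname{pr}_\cdot(\mathcal E)\}=0.$$
Hence $f(y_S;\cdot)\in\mathcal L$ for almost every $y_S$. With $p=f(y_S;\theta)$ and $p'=f(y_S;\theta')$, we have
$$
\log\frac p{p'}=(p-p')\int_0^1\frac{du}{p'+u(p-p')},\qquad
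p\log\frac p{p'}-p+p'=(p-p')^2\int_0^1\frac{(1-u)\,du}{p'+u(p-p')},
$$
and both integrals are smooth in $(\theta,\theta')$. The first identity gives (i). The second, integrated over $y_S$, gives $\mathrm{KL}_S\in\mathcal I_Q^2$, and hence (iii). □

By stationarity, we may suppose that all the $\mathcal E_j$ involve only the sites of $\{1,\dots,L\}^\nu$. This defines $L$.

Two bounds are needed for the remaining lemmas. Fix $\rho_0<\rho_1<\rho_2<\rho$, put $q=\rho_1/\rho_2$, and for given $k$ write $w_i=w_{S_{ik}\cup\{i\}}$. Take $s$ and $K$ from Lemma 1, and $K'$ as in (13). For some $b\ge1$,
$$
\sup_U|h_{ik}|\le C\rho_1^kw_i,\qquad\|h_{ik}\|_{s+d,K'}\le C\rho_1^kw_i^b. \tag{14}
$$
The first inequality is Assumption C. For the second, multiply $h_{ik}$ by a fixed smooth cutoff equal to one near $K'$, and use the interpolation inequality
$$\|G\|_{C^j}\le C\|G\|_\infty^{1-j/l}\|G\|_{C^l}^{j/l}.$$
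Here $j=s+d$, and $l$ is so large that $\rho_0^{1-j/l}<\rho_1$. By Assumption B, the last factor is bounded by a polynomial in $k$ and $w_i$.

By convexity, $E_\theta\exp(aw_i/|B_k|)\le C$. Also $p_k|B_k|q^k$ is bounded in $k$. Therefore, for any fixed $j$ and $C_1$, there is $c\in(0,1]$ such that
$$
E_\theta\big\{w_i^j\exp(C_1\lambda p_kq^kw_i)\big\}\le C(k+1)^{\nu j},\qquad 0\le\lambda\le c,\ \theta\in U. \tag{15}
$$

**Lemma 2.** *Inequalities (2), (3) and (4) hold for every density $g$ with $\Delta(g)<\infty$.*

*Proof.* Each summand of $A_k$ is a signed sum of at most four functions $\mathrm{KL}_S(\theta_*,\theta)$. We bound its derivatives by writing it as the integral of $h_{ik}(\theta_*)-h_{ik}(\theta)$ against the density of the observations in $S_{ik}\cup\{i\}$ under $\theta_*$. By Assumption B, differentiating this density multiplies it by a factor bounded by a polynomial in $k$ and $w_i$. By (14) and (15), the $C^s$ norm of the summand on $K\times K$ is at most $C(k+1)^C\rho_1^k\le C\rho^k$. Lemma 1(iii) now gives (2).

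For (3), put $u_i=\pm\lambda\rho_2^{-k}\{h_{ik}(\theta_*)-h_{ik}(\theta)\}$, with $\lambda>0$ small and fixed. By (14) and Lemma 1(i)–(ii), almost surely,
$$
|u_i|\le C\lambda q^k\min\{w_i,\ \delta(\theta,\theta_*)w_i^b\}.
$$
In Assumption D, use the second bound for $u_i^2$ and the first in the exponential. By (15),
$$
\log E_{\theta_*}\exp(\pm\lambda\rho_2^{-k}R_k)\le C\lambda^2t^2,
$$
because $q^{2k}$ absorbs the polynomial factors in $k$. Inequality (7) then gives (3).

For (4), let $F$ count the occurrences of $\mathcal E_j$ among the $n'=(N-L+1)^\nu\ge n/L^\nu$ translates of $\{1,\dots,L\}^\nu$ in $\Lambda$. Put $x=E_gF/n'-\operatorname{pr}_\theta(\mathcal E_j)$, so that $|x|\le1$. Assumption D with $k=L$, together with (7), gives
$$\lambda n'x\le I(g,\theta)+C\lambda^2n,\qquad|\lambda|\le1.$$
Taking $\lambda=cx$ yields $nx^2\le CI(g,\theta)$. The same holds at $\theta_*$, and the triangle inequality gives (4). □

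**Lemma 3.** *For every $\eta>0$ there are statistics $\xi_{\theta_*}\ge0$, continuous in $\theta_*$, that satisfy (5).*

*Proof.* All expectations are under $\theta_*$. Let $M_k(\tau)$ be the supremum of $|R_k|$ over the $\theta\in\Theta$ with $\delta(\theta,\theta_*)\le\tau$. We first prove that
$$
E\exp\{\lambda\rho_2^{-k}M_k(\tau)\}\le2\exp(C\lambda^2n\tau^2),\qquad0<\lambda\le c,\ \tau>0. \tag{16}
$$
Let $\chi_i$ be the indicator of $\{\lambda\tau w_i^b\le1\}$, and put
$$
G=\sum_i\{\chi_ih_{ik}-E(\chi_ih_{ik})\},\qquad v_i=(1-\chi_i)w_i .
$$
By (14) and Lemma 1(i), the random function $G$ lies in $\mathcal L$ almost surely. Apply Lemma 1(ii) to $G$ itself, and the first part of (14) to the remaining terms. This gives
$$
M_k(\tau)\le C\tau\|G\|_{s,K}+C\rho_1^k\sum_i(v_i+Ev_i). \tag{17}
$$
By the Cauchy–Schwarz inequality, it suffices to bound the exponential moment of each term of (17) multiplied by $2\lambda\rho_2^{-k}$.

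By (13), the first term is at most $C\tau$ times an average of $|\partial^\alpha G(\theta)|$ over $|\alpha|\le s+d$ and $\theta\in K'$. Jensen's inequality reduces the problem to fixed $\alpha$ and $\theta$. The bound $e^{|x|}\le e^x+e^{-x}$ reduces it to a fixed sign, at the cost of a factor 2. Apply Assumption D to
$$
u_i=\pm C\lambda\tau\rho_2^{-k}\chi_i\,\partial^\alpha h_{ik}(\theta).
$$
By (14), $|u_i|\le Cq^k\min(1,\lambda\tau w_i^b)$. Thus $p_k|u_i|\le C$ and $p_k\sum_iEu_i^2\le C\lambda^2n\tau^2$, as required.

For the second term, write $v_i+Ev_i=(v_i-Ev_i)+2Ev_i$ and use $1-\chi_i\le(\lambda\tau w_i^b)^2$. By (15),
$$\lambda q^k\sum_iEv_i\le C\lambda^2n\tau^2.$$
Assumption D with $u_i=C\lambda q^kv_i$, together with (15), bounds the logarithm of the exponential moment of the centred part by the same quantity. This proves (16).

Now put
$$\zeta_k=\sup_{\theta\in\Theta}\big(\rho_2^{-k}|R_k|-\eta t^2\big),$$
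which is nonnegative, as the choice $\theta=\theta_*$ shows. Splitting $\Theta$ into the sets where $j\le t<j+1$ and using (16), we obtain
$$
Ee^{\lambda\zeta_k}\le2\sum_{j\ge0}\exp\{C\lambda^2(j+1)^2-\lambda\eta j^2\}\le C
$$
for a sufficiently small $\lambda>0$ depending on $\eta$.

Define $\xi_{\theta_*}=\sum_k(\rho_2/\rho)^k\zeta_k$. Then
$$|R_k|\le\rho_2^k(\eta t^2+\zeta_k)\le\rho^k(\eta t^2+\xi_{\theta_*}),$$
and convexity gives $E\exp(c\,\xi_{\theta_*})\le C$. Finally, $\zeta_k=0$ for $k\ge N$, and each $\zeta_k$ is the supremum over a compact set of a function jointly continuous in $(\theta,\theta_*)$. Hence $\xi_{\theta_*}$ is continuous in $\theta_*$ and measurable in $Y$. □
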